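# Integral functionals of the error density in linear regression with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the minimax rate, logarithms included, for estimating $\int\Phi(f,\dots,f^{(k)})$ when $f$ is the error density of a linear model with $n$ observations and $p\le c_0n$ random covariates, independent of the errors. Here $c_0$ is a small constant, $\Phi$ is smooth and nondegenerate, and $f$ has known smoothness $s>\max(k,1/4)$ and a bounded fourth central moment. The covariates have an unknown law of bounded kurtosis, and the normal law is least favourable. For $s>2k+1/4$ we determine exactly how fast $p$ may grow if the central limit theorem for observed errors is to remain attainable, uniformly over the model.

*Keywords and phrases:* Integral functionals, residuals, minimax rates, deconvolution, central limit theorem.

## 1. Introduction

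Let $\varepsilon$ have density $f$, write $Jf=(f,f^{(1)},\dots,f^{(k)})$, and for a smooth $\Phi$ put

$$T(f)=\int_{\mathbb R}\Phi(Jf(x))\,dx.\tag{1.1}$$

The standard examples are

$$\text{(i) }\int\varphi(f)f,\qquad\text{(ii) }\int\Phi(f),\qquad\text{(iii) }\int (f^{(k)})^2.\tag{1.2}$$

Mason, Nadaraya and Sokhadze [14] proved a representation, strong consistency and a central limit theorem for plug-in estimators of $T(f)$ based on a sample from $f$. One of their motivations is rank regression, where $\int f^2$ determines the variance of the Wilcoxon estimator. In regression, however, there is no sample from $f$. One observes i.i.d. pairs $(X_i,Y_i)$ with

$$Y_i=X_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.3}$$

where $\beta\in\mathbb R^p$ is unknown and $\varepsilon_i\sim f$ is independent of $X_i$. Any intercept is absorbed into $f$, which does not change $T(f)$.

We shall determine what it costs not to see the errors. For $f$ of smoothness $s$ and $h>0$, set

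$$u_n(h)=\frac{p}{nh^2},\qquad \lambda_n(h)=\min\{nh^{2s},\,n^2h^{4s+1}\},$$

and let $h(n,p)$ be the unique solution of

$$\lambda_n(h)=\min\big\{e^{u_n(h)},\ p\log(e+u_n(h))\big\}.\tag{1.4}$$

Under the assumptions of Section 2, for $s>\max(k,1/4)$ and $1\le p\le c_0n$, **the minimax rate in probability is**

$$r(n,p)=n^{-1/2}+h(n,p)^{2(s-k)}.\tag{1.5}$$

For $s>2k+1/4$ this yields the critical dimension

$$p_n^*=\begin{cases}n^{1-1/(4s)}/\log n,&k=0,\ 1/4<s\le 1/2,\\ n^{1/2}/\log n,&k=0,\ 1/2\le s<1,\\ n^{1-1/(2(s-k))}\log n,&s\ge1.\end{cases}\tag{1.6}$$

Uniformly over the model, root-$n$ estimation is possible if and only if $p=O(p_n^*)$. The efficient normal limit for observed errors is attainable if and only if $p=o(p_n^*)$. Thus smooth densities tolerate far more than $\sqrt n$ covariates, while raising $s$ within $[1/2,1)$ gains nothing.

For observed errors, the rate $n^{-1/2}+n^{-4(s-k)/(4s+1)}$ and the efficiency theory are due to Levit [12], Bickel and Ritov [2], Birgé and Massart [3] and Laurent [11]. We use their quadratic correction of the plug-in estimator and their random sign perturbations. Koul, Sievers and McKean [10] estimate $\int f^2$ from residuals for fixed $p$. Efromovich [7] shows that $f$ can be estimated at the oracle rate in univariate nonparametric regression. Portnoy [16] and Mammen [13] show that the empirical process of residuals becomes biased when $p$ reaches order $\sqrt n$.

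Closest to our work, El Karoui and Purdom [8] propose a Gaussian deconvolution of prediction errors when $p\asymp n$, without a minimax theory. Butucea [5] estimates $\int f^2$ under convolution with a known noise law. We know of no published minimax rate for (1.1) in the model (1.3) with growing $p$.

The two terms on the right of (1.4) come from two methods. The first deconvolves the residuals and learns the contaminating law from the difference of two least squares estimators, in the spirit of deconvolution with replicates [6]. The second searches for the coefficient vector whose residual density has the largest $L_2$ norm. It is a truncated form of the minimum error entropy criterion [9]. Our lower bound shows that the better of the two is always rate optimal.

Section 2 contains a representation theorem for estimators built from residuals. Section 3 derives the upper bound and the central limit theorem from it. Section 4 shows that neither can be improved, and Section 5 returns to the examples (1.2).

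## 2. A representation theorem

We begin with the assumptions. Fix $k\ge0$, $s>\max(k,1/4)$, $M\ge1$ and $\kappa\ge3$, and write $\sigma=s-k$.

**Assumptions on the density $f$.** Let $\Delta_tf=f(\cdot+t)-f$ and $\nu=\lfloor s\rfloor+1$.

(F.i) $\|f\|_\infty\le M$, and $\|\Delta_t^\nu f\|_2+\|\Delta_t^\nu f\|_\infty\le M|t|^s$ for all $t$.

(F.ii) $E(\varepsilon-E\varepsilon)^4\le M$.

**Assumption on the covariates.** Let $\dot X=X-EX$.

(X) The covariance $\Sigma$ of $X$ is nonsingular, and $E(v^\top\dot X)^4\le\kappa(v^\top\Sigma v)^2$ for all $v\in\mathbb R^p$.

**Assumptions on $\Phi$.** Subscripts $0,\dots,k$ denote partial derivatives.

(Φ.i) $\Phi\in C^\infty(\mathbb R^{k+1})$, $\Phi(0)=0$ and $\nabla\Phi(0)=0$.

(Φ.ii) There is a normal density $\phi$ with $\Phi_{kk}(J\phi)\not\equiv0$, and $M$ is at least a constant $M_0(\phi,s)$.

A linear term in $\Phi$ would only add a known constant to $T$. Assumption (Φ.ii) is used only for the lower bounds.

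Estimators may depend on $s,M,\kappa,\Phi$, and so may the constants $c,C$. All $O_P$ and $o_P$ statements are uniform in $\beta$, in $f$ satisfying (F.i)–(F.ii), and in the law of $X$ satisfying (X). In the proofs we choose coordinates in which $\Sigma=I$.

**Notation and standard facts.** Put $\|v\|_{k,r}=\sum_{j\le k}\|v^{(j)}\|_r$ and $v^\wedge(\xi)=\int e^{i\xi x}v(x)\,dx$. With $I_0=[-1,1]$ and $I_l=\{2^{l-1}<|\xi|\le2^l\}$ for $l\ge1$, set

$$|v|_l=\|v^\wedge1_{I_l}\|_2,\qquad\|v\|_{(a)}=\sup_l2^{la}|v|_l.$$

The latter is a norm for the Besov space $B^a_{2,\infty}$. Let $\chi$ be smooth and even, with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$, and let $L_t^\wedge=\chi(t\,\cdot)$.

We use three facts from [1, Ch. 2] and [17, Ch. 2 and 5]. First, (F.i) defines a bounded subset of $B^s_{2,\infty}\cap B^s_{\infty,\infty}$, so

$$\|f\|_{(s)}+\|f\|_{k,\infty}\le C,\qquad\|f-f*L_t\|_{k,r}\le Ct^\sigma\quad(2\le r\le\infty,\ t\le1).\tag{2.1}$$

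Second, if $v^\wedge$ vanishes outside $[-1/t,1/t]$, then

$$\|v^{(j)}\|_{r'}\le Ct^{-j-1/r+1/r'}\|v\|_r\qquad(r\le r').\tag{2.2}$$

Third, if $\Psi$ is a smooth function of several variables with $\Psi(0)=0$, then $v\mapsto\Psi(v)$ preserves boundedness in $B^a_{r,\infty}\cap L_\infty$ for $a>0$ and $r\in\{2,\infty\}$. We call this the *composition theorem*.

By (2.1), we may multiply $\Phi$ by a cutoff without changing $T$ on our class. We therefore assume that $\Phi$ has compact support.

**The estimator.** Split the data into six blocks of size $m$ and a main sample of size $N=n-6m\ge m$. Suppose that the first five blocks supply a vector $b$ and a positive even function $H$. These will be chosen in Section 3. Form the residuals $Z_i=Y_i-X_i^\top b$ and the kernels $K_t$ given by

$$K_t^\wedge(\xi)=\chi(t\xi)/H(\xi).$$

For a bandwidth $h$, let $t=h^{2/3}$, and let $\tilde f$ be the average of $K_t(\cdot-Z_i)$ over block 6. Define

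$$\ell_0(v)=\sum_j\int\Phi_j(J\tilde f)v^{(j)},\qquad B(v,w)=\sum_{i,j}\int\Phi_{ij}(J\tilde f)v^{(i)}w^{(j)}.$$

With $W_i=K_h(\cdot-Z_i)$ and sums over the main sample, our estimator is

$$\widehat T=T(\tilde f)+\frac1N\sum_i\ell_0(W_i-\tilde f)+\frac1{2N(N-1)}\sum_{i\ne j}B(W_i-\tilde f,W_j-\tilde f).\tag{2.3}$$

A common shift of the residuals leaves $\widehat T$ unchanged. In its analysis we may therefore take $Z_i=\varepsilon_i-\dot X_i^\top(b-\beta)$. Let $q$ be the density of these variables given the first five blocks. It is a mixture of translates of $f$, so it satisfies (F.i). Put

$$\eta_l=\big\|(q^\wedge/H-f_\circ^\wedge)\,1_{I_l\cap[-1/h,1/h]}\big\|_2,$$

where $f_\circ$ is a target density, which will be either $f$ or $q$. Write $E'$ for expectation given all six blocks.

**Theorem 2.1.** *Assume (F.i) and (Φ.i), let $f_\circ\in\{f,q\}$, and let $m\to\infty$ and $h\to0$. Suppose that for nonrandom $A\ge1$ and $0\le d\le\min(h^2,m^{-1/2})$, and an event $\mathcal E$ with $P(\mathcal E)\to1$:*

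(R.i) $A^4\le\lambda_m(h)$;

(R.ii) $1/H(\xi)\le C(1+A|h\xi|^{2s})$ *for* $|\xi|\le1/h$;

(R.iii) $E[\eta_l1_{\mathcal E}]\le C2^{-ls}\{d4^l+(h2^l)^{2s+2}\}$ *for* $2^l\le2/h$.

*Then*

$$\widehat T-T(f_\circ)=\frac1N\sum_i\{\psi_n(Z_i)-E'\psi_n(Z_i)\}+O_P(h^{2\sigma}+d\log m).\tag{2.4}$$

*Here $\psi_n=\sum_{j\le k}(-1)^ja_j*K_h^{(j)}$, and the functions $a_j$ are fixed given the six blocks and satisfy*

$$\|a_j\|_{(\sigma)}=O_P(1),\qquad\|a_j-\Phi_j(Jf_\circ)\|_2=o_P(1).\tag{2.5}$$

*Proof of Theorem 2.1.* Put $\varrho=h^{2\sigma}+d\log m$. From (R.i),

$$A^2\le mh^{2s+1/2},\qquad h\ge m^{-2/(4s+1)}\ge1/m.\tag{2.6}$$

Note that $\eta_l=0$ for $2^l>2/h$. Summing (R.iii), and using $d\le h^2=t^3$, gives

$$\sum_l2^{ls}\eta_l=O_P(1),\qquad\sum_l2^{l(k-\sigma)}\eta_l=O_P(\varrho),\qquad\sum_{2^l\le2/t}2^{l(k+1)}\eta_l=O_P(t^\sigma+d\log m).\tag{2.7}$$

*The preliminary estimator.* Write $\tilde f=f_\circ*L_t+v_1+v_2$, where $v_2=\tilde f-K_t*q$. Then $|v_1|_l\le\eta_l$, and $|v_1|_l=0$ for $2^l>2/t$. By (2.7) and Sobolev's inequality, $\|v_1\|_{(s)}=O_P(1)$ and

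$$\|v_1\|_{k,r}\le C\|v_1\|_{k+1,2}=O_P(t^\sigma+d\log m),\qquad 2\le r\le\infty.$$

By (R.ii), $\|K_t\|_2^2\le CA^2/t$ and $\|K_t\|_\infty\le CA/t$. For $2\le r<\infty$, apply Rosenthal's inequality to $v_2(x)$, given the first five blocks, and integrate in $x$. Since $q\le M$ and (2.6) holds,

$$E\|v_2\|_r^r\le C_rA^r\{(mt)^{-r/2}+(mt)^{1-r}\}\le C_r\,t^{(3s-1/4)r/2}.$$

Now $3s-1/4>2s$. Hence (2.2) gives $\|v_2\|_{k,r}=o_P(t^\sigma)$ for $r=2,3$, and also for $r=\infty$ by way of a large finite $r$. Moreover $\|v_2\|_{(s)}\le Ct^{-s}\|v_2\|_2=o_P(1)$. With (2.1) we obtain

$$\|\tilde f\|_{(s)}=O_P(1),\qquad\|\tilde f-f_\circ\|_{k,r}=O_P(t^\sigma+d\log m),\quad r=2,3,\infty.\tag{2.8}$$

Set

$$a_j=\Phi_j(J\tilde f)+\sum_i\Phi_{ij}(J\tilde f)(f_\circ-\tilde f)^{(i)},\qquad\ell(v)=\sum_j\int a_jv^{(j)}.$$

Then (2.5) follows from (2.8) and the composition theorem applied to $(J\tilde f,Jf_\circ)$.

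*The bias.* Let $Q(v)=T(\tilde f)+\ell_0(v-\tilde f)+\frac12B(v-\tilde f,v-\tilde f)$ and $g=K_h*q$. Let $V_i=W_i-g$, with average $\bar V$. Expanding (2.3),

$$\widehat T=Q(g)+\ell(\bar V)+B(g-f_\circ,\bar V)+\frac1{2N(N-1)}\sum_{i\ne j}B(V_i,V_j).\tag{2.9}$$

Since $K_h$ is even, $\ell(\bar V)$ is the average in (2.4). Taylor's formula and (2.8) give

$$|Q(f_\circ)-T(f_\circ)|\le C\|\tilde f-f_\circ\|_{k,3}^3=O_P(\varrho).$$

Next, $|g-f_\circ|_l\le\eta_l+C2^{-ls}1\{2^l>1/(2h)\}$. By (2.7), $\|g-f_\circ\|_{(s)}=O_P(1)$ and

$$\Xi:=\sum_l2^{l(k-\sigma)}|g-f_\circ|_l=O_P(\varrho).$$

By Plancherel's identity,

$$|\ell(g-f_\circ)|\le C\Xi\max_j\|a_j\|_{(\sigma)},\qquad\|g-f_\circ\|_{k,2}^2\le C\Xi\|g-f_\circ\|_{(s)}.$$

Both are $O_P(\varrho)$. Hence so is $Q(g)-Q(f_\circ)=\ell(g-f_\circ)+\frac12B(g-f_\circ,g-f_\circ)$.

*The last two terms of (2.9).* For a fixed function $w$, Plancherel's identity and (R.ii) give

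$$E'B(w,W_i)^2\le M\int B(w,K_h(\cdot-z))^2dz\le CA^2h^{-2k}\|w\|_{k,2}^2.$$

By (2.6), the third term of (2.9) thus has conditional second moment at most $Ch^{2\sigma}\|g-f_\circ\|_{k,2}^2=O_P(\varrho^2)$. The fourth is a degenerate $U$-statistic. Since $\|W_i\|_{k,2}^2\le CA^2h^{-2k-1}$, its conditional second moment is at most

$$CN^{-2}E'B(W_i,W_j)^2\le Cm^{-2}A^4h^{-4k-1}\le Ch^{4\sigma}.\qquad\square$$

## 3. Applications of the representation theorem

### 3.1. Rate of consistency

**Theorem 3.1.** *Assume (F.i), (F.ii), (X) and (Φ.i). There is $c_0=c_0(\kappa)>0$ such that, for any sequence $1\le p\le c_0n$, an estimator of the form (2.3) satisfies*

$$\widehat T-T(f)=O_P(r(n,p)).$$

We first construct $b$, $H$ and $h$. Subtract the observations of block 2 from those of block 1, one by one, and do the same with blocks 4 and 3. This gives two regression samples $Y_i^\circ=X_i^{\circ\top}\beta+\varepsilon_i^\circ$ of size $m$, with symmetric errors. Let $S_1,S_2$ be their Gram matrices $\sum X_i^\circ X_i^{\circ\top}$, and $\hat\beta_1,\hat\beta_2$ their least squares estimators. If a Gram matrix is singular, define the estimator arbitrarily.

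We use an inequality of Oliveira [15]. For $m$ i.i.d. centered vectors satisfying (X), with probability at least $1-2e^{-y}$, the empirical second moment matrix dominates $1-C\sqrt{\kappa(p+y)/m}$ times its expectation. Here $C$ is an absolute constant.

The $X_i^\circ$ satisfy (X) and have covariance $2I$. So if $p/m$ is below a small constant depending on $\kappa$, as we now assume, the event

$$\mathcal E=\{S_1\succeq mI,\ S_2\succeq mI\}$$

has probability tending to one.

Write $h_*=h(m,p)$, $u_*=u_m(h_*)$ and $\lambda_*=\lambda_m(h_*)\ge1$. Comparing the two sides of (1.4) at $2/\sqrt{\log m}$ shows that $h_*\to0$. There are two cases.

**Case 1: $e^{u_*}\le e\lambda_*$ (deconvolution).** Put

$$b=\tfrac12(\hat\beta_1+\hat\beta_2),\qquad\delta^+=b-\beta,\qquad\delta^-=\tfrac12(\hat\beta_1-\hat\beta_2).$$

Given the covariates, the observable vector $\delta^-$ has the same law as the unobservable $\delta^+$. With $\tau=8Mp/m$, and with the sum and the mean $\bar X$ taken over block 5, let

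$$H(\xi)=\max\Big\{\widehat F(\xi),\ \tfrac12e^{-\tau\xi^2}\Big\},\qquad\widehat F(\xi)=\frac1m\sum_j\cos\big(\xi(X_j-\bar X)^\top\delta^-\big).$$

**Lemma 3.2.** *In Case 1, let $h=C_1h_*$ for a large constant $C_1$. The conditions of Theorem 2.1 hold with $f_\circ=f$, $d=\sqrt p/m$ and $A=e^{2\tau/h^2}$. Moreover $d\log m=o(m^{-1/2}+h^{2\sigma})$.*

*Proof.* We have $e^{u_*}\le ep\log(e+u_*)\le ep\,e^{u_*/2}$, so $u_*\le2\log(ep)$. For large $C_1$,

$$A\le e^{u_*/8},\qquad A^4\le e\lambda_*\le\lambda_m(h),\qquad\frac{dA}{h^2}=\frac{u_*A}{C_1^2\sqrt p}\le\frac5{C_1^2}.\tag{3.1}$$

This gives (R.i) and the bound on $d$. Condition (R.ii) is clear if $\tau\xi^2\le1$. Otherwise it follows from $1/H\le2A^{1/2}$ and $|h\xi|^{-2s}\le(\tau/h^2)^s\le CA^{1/2}$.

For (R.iii), condition on the covariates in blocks 1–4 and suppose that $\mathcal E$ holds. Then $\delta^+=\sum_{i\le2m}w_i\varepsilon_i^\circ$, where

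$$\sum_i w_iw_i^\top=\tfrac14(S_1^{-1}+S_2^{-1})\preceq I/m.$$

Consequently

$$\sum_i|w_i|^2\le p/m,\qquad\sum_i|w_i|^4\le d^2,\qquad E|\delta^\pm|^4\le C(p/m)^2.$$

Fix $|\xi|\le1/h$ and set $F(v)=E_X\exp(-i\xi\dot X^\top v)$, so that $q^\wedge(\xi)=f^\wedge(\xi)F(\delta^+)$. The variables $F(\delta^+)$ and $F(\delta^-)$ have the common mean

$$\bar F=E_X\prod_i|f^\wedge(\xi\dot X^\top w_i)|^2.$$

By Markov's inequality, outside an event of probability $1/4+4M^2\kappa d^2/h^4\le1/2$,

$$\sum_i(\dot X^\top w_i)^2\le4p/m\qquad\text{and}\qquad\max_iM\xi^2(\dot X^\top w_i)^2\le1/2.$$

Also $|f^\wedge(y)|^2\ge1-My^2\ge e^{-2My^2}$ when $My^2\le1/2$. Therefore $\bar F\ge\frac12e^{-\tau\xi^2}$, and so $|H-\bar F|\le|\widehat F-\bar F|$.

We have $\nabla F(0)=0$, and the Hessian of $F$ is bounded by $\xi^2$ as a bilinear form. Let $\delta_{(i)}=\delta^+-w_i\varepsilon_i^\circ$, which is independent of $\varepsilon_i^\circ$. Then

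$$\begin{aligned}E|F(\delta^+)-F(\delta_{(i)})|^2&\le CE|\nabla F(\delta_{(i)})^\top w_i|^2+C\xi^4|w_i|^4\\&\le CE|\nabla F(\delta^+)^\top w_i|^2+C\xi^4|w_i|^4.\end{aligned}$$

The Efron–Stein inequality now yields

$$E|F(\delta^\pm)-\bar F|^2\le C\xi^4\big(E|\delta^+|^2/m+d^2\big)\le Cd^2\xi^4.$$

Next put $y_j=\xi\dot X_j^\top\delta^-$ on block 5. Given $\delta^-$, the average of $\cos y_j$ has mean $\operatorname{Re}F(\delta^-)$ and variance at most $C\xi^4|\delta^-|^4/m$. It differs from $\widehat F$ by at most $2|\bar y|\,m^{-1}\sum|y_j|$. By (X) and the Cauchy–Schwarz inequality, the second moment of this difference obeys the same bound. Since $p^2/m^3\le d^2$, we conclude that

$$E|F(\delta^+)-H(\xi)|^2\le Cd^2\xi^4.$$

By (R.ii) and (3.1), it follows that

$$E|q^\wedge/H-f^\wedge|^2\le C|f^\wedge|^2\big(d\xi^2+|h\xi|^{2s+2}\big)^2.$$

Integration over $I_l\cap[-1/h,1/h]$ gives (R.iii).

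Finally, if $p\le m/\log^4m$, then $d\log m\le m^{-1/2}/\log m$. Otherwise $h^2\ge p/(mu_*)\ge c/\log^5m$, and $d\log m=o(h^{2\sigma})$. $\square$

**Case 2: $e^{u_*}>e\lambda_*$ (search).** Now $\lambda_*=p\log(e+u_*)$ and $u_*>1$. Hence $mh_*^{2s}\ge p>mh_*^2$, which forces $s<1$ and $k=0$. Take $h=h_*$ and $H=1$. Whatever $b$ is, Theorem 2.1 applies with $f_\circ=q$, $A=1$ and $d=0$. It remains to choose $b$ so that $T(q)$ is close to $T(f)$.

In the norm $|v|_S=(v^\top S_1v/m)^{1/2}$, let $\mathcal N$ be an $h$-net of the ball with center $\hat\beta_1$ and radius $\sqrt{p/m}\,\log(e+u_*)$. By the volume bound we may take $\log|\mathcal N|\le C\lambda_*$.

For $\vartheta\in\mathcal N$ put $Z_i(\vartheta)=Y_i-X_i^\top\vartheta$. Let $\hat q_\vartheta$ be the histogram of these values over block 3, with bins of width $h$, and let $\bar q_\vartheta=\min(\hat q_\vartheta,6M)$. Choose $b\in\mathcal N$ to maximize

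$$\Gamma(\vartheta)=\frac1m\sum_{i\in\text{block }4}\bar q_\vartheta(Z_i(\vartheta)).$$

**Lemma 3.3.** *In Case 2, $T(q)-T(f)=O_P(h^{2s})$.*

*Proof.* Let $q_\vartheta$ be the density of $Z(\vartheta)$. With $X'$ an independent copy of $X$, put $U_\vartheta=(X'-X)^\top(\vartheta-\beta)$ and

$$D(\vartheta)=\|f\|_2^2-\|q_\vartheta\|_2^2=\tfrac12E\|\Delta_{U_\vartheta}f\|_2^2.\tag{3.2}$$

Both functions $y\mapsto\|\Phi''\|_\infty y^2/2\pm\Phi(y)$ are convex. By Jensen's inequality, their integrals along $q_\vartheta$ are at most their integrals along $f$. Thus $|T(q_\vartheta)-T(f)|\le CD(\vartheta)$. As $q$ is a translate of $q_b$, it suffices to show that $D(b)=O_P(h^{2s})$.

*The net contains a good point.* Given the covariates, on $\mathcal E$, we have $E|\hat\beta_1-\beta|_S^2=2\operatorname{Var}(\varepsilon)p/m$. So $|\hat\beta_1-\beta|_S=h\sqrt{u_*}\,R$ with $R=O_P(1)$. The distance from $\beta$ to the ball is zero unless $R>\log(e+u_*)$, and is then at most $hRe^{R/2}$. Since $|\cdot|\le|\cdot|_S$ on $\mathcal E$, the net point $\vartheta_0$ nearest to $\beta$ satisfies $|\vartheta_0-\beta|=O_P(h)$. By (3.2) and (F.i), $D(\vartheta_0)=O_P(h^{2s})$. From now on we condition on blocks 1 and 2.

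*Decomposition of the criterion.* Let $\Pi$ denote averaging over bins. By (F.i), $\|q_\vartheta-\Pi q_\vartheta\|_2^2\le Ch^{2s}$. Let $\mathbb G_j$ be the empirical measure of block $j$ minus its expectation, and put $\Gamma_0=\|f\|_2^2+(\mathbb G_3+\mathbb G_4)f(\varepsilon)$. Since $\int\bar q_\vartheta q_\vartheta\le\int\hat q_\vartheta\,\Pi q_\vartheta$,

$$\Gamma(\vartheta)\le\Gamma_0-D(\vartheta)+\mathbb G_3\{\Pi q_\vartheta(Z(\vartheta))-f(\varepsilon)\}+\mathbb G_4\{\bar q_\vartheta(Z(\vartheta))-f(\varepsilon)\}.\tag{3.3}$$

If no bin is truncated, the two sides differ by at most $Ch^{2s}$.

A bin of probability $\pi\le Mh$ is truncated with probability at most

$$\Big(\frac{e\pi}{6Mh}\Big)^{6Mmh}\le\frac{\pi}{Mh}\,2^{-6Mmh}.$$

By (2.6), $mh$ grows at least like a power of $m$. Summing over bins shows that, with probability tending to one, there is no truncation at $\vartheta_0$.

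*Accuracy of the truncated histogram.* We claim that for fixed $\vartheta$, with probability at least $1-e^{-y}$,

$$\|\bar q_\vartheta-\Pi q_\vartheta\|_2^2\le r^2:=C_2\Big(\frac1{mh}+\frac ym\Big).\tag{3.4}$$

Let $\mathcal W$ consist of the functions $w$ that are constant on bins and have $\|w\|_2\le r$ and $\|w\|_\infty\le6M$. The supremum of $\int(\hat q_\vartheta-\Pi q_\vartheta)w$ over $\mathcal W$ has expectation at most $r/\sqrt{mh}$, and $\operatorname{Var}w(Z(\vartheta))\le Mr^2$. By Talagrand's inequality [4, Theorem 12.5], with probability at least $1-e^{-y}$ this supremum is at most

$$C\big(r/\sqrt{mh}+r\sqrt{y/m}+y/m\big).$$

This is less than $r^2$ if $C_2$ is large.

On the other hand, $w=\bar q_\vartheta-\Pi q_\vartheta$ satisfies $(\hat q_\vartheta-\Pi q_\vartheta)w\ge w^2$ pointwise. If $\|w\|_2>r$, then $rw/\|w\|_2\in\mathcal W$ would make the supremum exceed $r^2$. This proves (3.4).

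*The random terms in (3.3).* Observe that $q_\vartheta(Z(\vartheta))=E_{X'}f(\varepsilon+U_\vartheta)$. Jensen's inequality and (3.2) therefore give, for any $w$,

$$E\{w(Z(\vartheta))-f(\varepsilon)\}^2\le2M\|w-q_\vartheta\|_2^2+4MD(\vartheta).$$

Apply Bernstein's inequality on block 3, and on block 4 given block 3. With probability at least $1-5|\mathcal N|e^{-y}$, for all $\vartheta\in\mathcal N$, each of the last two terms of (3.3) is bounded in absolute value by

$$C\Big\{\frac ym\Big(D(\vartheta)+h^{2s}+\frac1{mh}\Big)\Big\}^{1/2}+\frac{Cy}m.$$

Take $y=C_3\lambda_*$. A large $C_3$ makes the exceptional probability as small as we please. Since $\lambda_*/m\le h^{2s}$ and $\lambda_*/(m^2h)\le h^{4s}$, the last display is at most $D(\vartheta)/4+C'h^{2s}$, with $C'$ depending on $C_3$. Now $\Gamma(b)\ge\Gamma(\vartheta_0)$ gives $D(b)\le3D(\vartheta_0)+C''h^{2s}$. $\square$

*Proof of Theorem 3.1.* In both cases, Theorem 2.1 and the lemmas give

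$$\widehat T-T(f)=\frac1N\sum_i\{\psi_n(Z_i)-E'\psi_n(Z_i)\}+O_P(h^{2\sigma})+o_P(m^{-1/2}).\tag{3.5}$$

The average has conditional variance at most $M\|\psi_n\|_2^2/m$. By (2.6), $Ah^{\sigma-k}\le\sqrt m\,h^{2\sigma}$. Hence (2.5) and (R.ii) give, simultaneously for all $l_0\ge0$,

$$\sum_{l\ge l_0}|\psi_n|_l\le O_P(1)\Big\{\sum_{l\ge l_0,\ 2^l\le2/h}2^{l(k-\sigma)}+\sqrt m\,h^{2\sigma}\Big\}.\tag{3.6}$$

The sum on the right is bounded if $\sigma>k$. Otherwise it is at most $Ch^{\sigma-k-1/4}\le C\sqrt m\,h^{2\sigma}$, again by (2.6). So the error is $O_P(m^{-1/2}+h^{2\sigma})$.

Take $m=\lfloor n/7\rfloor$. For a large constant $C$ and all $x>0$, we have $\lambda_m(Cx)\ge\lambda_n(x)$ and $u_m(Cx)\le u_n(x)$. Thus $h(m,p)\le Ch(n,p)$, which completes the proof. $\square$

### 3.2. Central limit theorem

Let $s>2k+1/4$, and define

$$\psi_f=\sum_{j=0}^k(-1)^j\frac{d^j}{dx^j}\Phi_j(Jf),\qquad V(f)=\operatorname{Var}\psi_f(\varepsilon).$$

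This is the limiting variance in [14], and the information bound when the errors are observed [11, 12]. By the composition theorem,

$$\|\psi_f\|_\infty+\|\psi_f\|_{(\sigma-k)}\le C.\tag{3.7}$$

**Lemma 3.4.** *Let $s>2k+1/4$ and $h_0=n^{-1/(4\sigma)}$. Along any sequence with $n\to\infty$, we have $h(n,p)=O(h_0)$ if and only if $p=O(p_n^*)$. The same holds with $o$ in place of $O$.*

*Proof.* We have $\lambda_n(h_0)=n^\mu$ for some $\mu>0$. Fix $a>0$. Then $h(n,p)\le ah_0$ exactly when one of the inequalities

$$e^{u_n(ah_0)}\le\lambda_n(ah_0),\qquad p\log(e+u_n(ah_0))\le\lambda_n(ah_0)$$

holds. The first reads $p\le(\mu+o(1))a^2n^{1-1/(2\sigma)}\log n$. If $s\ge1$, then for large $n$ the second implies $u_n(ah_0)\le1$, and hence the first.

If $s<1$, then $\mu=\min\{1/2,1-1/(4s)\}>1-1/(2s)$. For $p\asymp n^\mu/\log n$ we have $\log(e+u_n(ah_0))\sim(\mu-1+1/(2s))\log n$. By monotonicity in $p$, the second inequality reads $p\le(c(a)+o(1))n^\mu/\log n$, where $c(a)$ increases from $0$ to $\infty$. For large $n$ it is implied by the first. $\square$

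**Theorem 3.5.** *Assume (F.i), (F.ii), (X) and (Φ.i), with $s>2k+1/4$. If $p=O(p_n^*)$, the estimator of Theorem 3.1 is root-$n$ consistent. If $p=o(p_n^*)$, an estimator of the form (2.3) satisfies*

$$\widehat T-T(f)=\frac1n\sum_{i=1}^n\{\psi_f(\varepsilon_i)-E\psi_f(\varepsilon)\}+o_P(n^{-1/2}).$$

*In particular, the Lévy distance between the law of $\sqrt n(\widehat T-T(f))$ and $N(0,V(f))$ then tends to zero uniformly.*

*Proof of Theorem 3.5.* The first assertion follows from Lemma 3.4.

For the second, fix $0<\alpha\le1/7$ and take $m=\lfloor\alpha n\rfloor$. By Lemma 3.4, $\sqrt m\,h^{2\sigma}\to0$. Since $p=O(n^{1-c})$, both constructions give $|b-\beta|=o_P(1)$, and hence $\|f_\circ-f\|_{k,2}=o_P(1)$. In Case 1,

$$1\ge H(\xi)\ge1-\xi^2O_P(p/m).$$

So in both cases $H\to1$ in probability, uniformly on compact sets.

By (2.5), $|\psi_n-\psi_f|_l=o_P(1)$ for each fixed $l$. The tails are controlled by (3.6) and (3.7), so $\|\psi_n-\psi_f\|_2=o_P(1)$. By (3.7) again, $\|\Delta_y\psi_f\|_2\to0$ uniformly in $f$ as $y\to0$. Therefore

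$$E'\{\psi_n(Z)-\psi_f(\varepsilon)\}^2\le2M\|\psi_n-\psi_f\|_2^2+2ME'\|\Delta_{\dot X^\top(b-\beta)}\psi_f\|_2^2=o_P(1).$$

By (3.5), the asserted expansion holds with the average taken over the main sample.

This is true for each fixed $\alpha$, and so also when $\alpha=\alpha_n\to0$ slowly enough. The averages over the main and the full sample then differ by $O_P(\sqrt{\alpha_n/n})$. The Lindeberg theorem and (3.7) finish the proof. $\square$

## 4. Optimality

**Theorem 4.1.** *Assume (Φ.i) and (Φ.ii), and let $X\sim N(0,I_p)$ with $1\le p<n$. Let $\beta$ range over $\mathbb R^p$, and $f$ over the densities satisfying (F.i)–(F.ii).*

(a) *There is $c>0$ such that, for all large $n$ and every estimator $\widetilde T$,*

$$\sup_{\beta,f}P\big\{|\widetilde T-T(f)|\ge c\,r(n,p)\big\}\ge1/4.$$

(b) *Let $s>2k+1/4$. If $p\ne O(p_n^*)$, no estimator is uniformly root-$n$ consistent. If $p\ne o(p_n^*)$, no estimator has the uniform normal limit of Theorem 3.5.*

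The proof rests on a bound for the information that is left in the residuals. Let $\mathbf X$ be the design matrix, and $\mathsf P$ the projection onto the orthogonal complement of its columns. For a fixed unit vector $x\in\mathbb R^n$, put $\rho=|\mathsf Px|$. Then $1-\rho^2$ has the Beta$(p/2,(n-p)/2)$ law, whatever $x$ is.

The product of $1-\rho^2$ and an independent chi-square variable with $n$ degrees of freedom is chi-square with $p$ degrees of freedom. Jensen's inequality therefore gives

$$Ee^{-y(1-\rho^2)}\le(1+2y/n)^{-p/2},\qquad y\ge0.\tag{4.1}$$

Let $G$ be a standard normal vector of the appropriate dimension. Write $\langle v,w\rangle=Ev(G)w(G)$ and $O_\rho v(x)=E_Gv(\rho x+\sqrt{1-\rho^2}\,G)$.

**Lemma 4.2.** *Suppose that the error vector $\boldsymbol\varepsilon$ is standard normal under $P_0$, and has a square integrable density $\mathcal L$ with respect to that law under $P_1$. Under both, let it be independent of $\mathbf X$. Then the chi-square divergence $\mathcal D$ between the two laws of $(\mathbf X,\mathsf P\boldsymbol\varepsilon)$ satisfies*

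$$1+\mathcal D\le E_\rho\langle\mathcal L,O_\rho\mathcal L\rangle.$$

*Proof.* Let $\Pi_{\mathsf P}v(x)=E_Gv(\mathsf Px+(I-\mathsf P)G)$. This is an orthogonal projection for $\langle\cdot,\cdot\rangle$, and the likelihood ratio is $\Pi_{\mathsf P}\mathcal L(\boldsymbol\varepsilon)$. Hence $1+\mathcal D=\langle\mathcal L,\bar\Pi\mathcal L\rangle$, where $\bar\Pi=E\Pi_{\mathsf P}$ is self-adjoint.

Let $\mathcal H_j$ be the span of the Hermite polynomials of total degree $j$. The map $v\mapsto\check v=E_Gv(\cdot+G)$ is a bijection from $\mathcal H_j$ onto the homogeneous polynomials of degree $j$. It turns $\Pi_{\mathsf P}$ into $\check v\mapsto\check v\circ\mathsf P$. Thus $\bar\Pi$ preserves $\mathcal H_j$.

If $v\in\mathcal H_j$ is an eigenvector with eigenvalue $a$, then $a\check v(x)=E\check v(\mathsf Px)$. Evaluating this at a maximizer of $|\check v|$ on the unit sphere gives $|a|\le E\rho^j$. Since $O_\rho$ acts on $\mathcal H_j$ as multiplication by $\rho^j$, the lemma follows. $\square$

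*Proof of Theorem 4.1.* An affine change of the responses affects only constants and preserves the assumptions on $\Phi$. So let $\phi$ be standard normal. In this proof $h_*=h(n,p)$, $u_*=u_n(h_*)$ and $\lambda_*=\lambda_n(h_*)$. We take $h=c_1h_*$ for a small constant $c_1\le1$. As before, $h\to0$.

*The alternatives.* There is a function $w(x)=\cos(t_0x+t_1)$ such that

$$\Omega=\Phi_{kk}(J\phi)\phi^2w^2\quad\text{has}\quad\int\Omega\ne0.$$

Otherwise the Fourier transform of $\Phi_{kk}(J\phi)\phi^2$ would vanish, contrary to (Φ.ii).

Let $\omega$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates and spectrum in $2\pi/3\le|\xi|\le8\pi/3$. Let $\zeta$ be the Schwartz function with $\zeta^{(k)}=\omega$. For a small constant $\alpha>0$ and signs $\theta_l$, put

$$\gamma_\theta(x)=\alpha h^sw(x)\sum_{|l|\le h^{-2}}\theta_l\zeta(x/h-l),\qquad g_\theta=\gamma_\theta-\int\gamma_\theta\phi,\qquad f_\theta=\phi(1+g_\theta).$$

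Then $\|\gamma_\theta^{(j)}\|_\infty\le C_j\alpha h^{s-j}$. For $r=2,\infty$ this gives

$$\|\Delta_y^\nu(\phi g_\theta)\|_r\le C\alpha h^s\min(1,|y/h|^\nu)\le C\alpha|y|^s.$$

So $f_\theta$ is a density satisfying (F.i)–(F.ii) when $M\ge M_0$.

For small $h$, the spectrum of $\gamma_\theta$ lies in $1/h\le|\xi|\le9/h$. Convolution with the $N(0,y)$ density $\phi_y$ multiplies the sup norm of such a function by at most $Ce^{-c_2y/h^2}$, with absolute constants [1, Lemma 2.4]. Thus

$$\|\gamma_\theta*\phi_y\|_\infty\le C\alpha h^se^{-c_2y/h^2}.\tag{4.2}$$

In particular, $\int\gamma_\theta\phi$ is exponentially small.

*Separation.* Expand $T$ around $\phi$ in the direction $v=\phi g_\theta$. The linear term is $\int\psi_\phi\phi g_\theta$. It is smaller than any power of $h$, because $\psi_\phi\phi$ is a Schwartz function and $\gamma_\theta$ has no frequency below $1/h$. The third order remainder is $O(h^{3\sigma})$.

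Up to errors of $L_2$ norm $O(h^{\sigma+1})$, we have $v^{(j)}=0$ for $j<k$ and

$$v^{(k)}=\alpha h^\sigma\phi w\sum_l\theta_l\omega(\cdot/h-l).$$

Orthonormality and rapid decay give

$$\int\Omega(x)\,\omega(x/h-l)\,\omega(x/h-l')\,dx=h\Omega(hl)1_{l=l'}+O\Big(\frac{h^2}{(1+|hl|)^2(1+|l-l'|)^2}\Big).$$

Summing over $l$ and $l'$, we get, uniformly in $\theta$,

$$T(f_\theta)-T(\phi)=\tfrac12\alpha^2h^{2\sigma}\Big(\int\Omega+o(1)\Big).\tag{4.3}$$

*Divergence.* Let $\theta,\theta'$ be independent uniform sign vectors. Apply Lemma 4.2 to $\mathcal L=E_\theta\prod_i(1+g_\theta(\varepsilon_i))$. It gives

$$1+\mathcal D\le E(1+\langle g_\theta,O_\rho g_{\theta'}\rangle)^n\le E\exp(n\theta^\top\mathsf M_\rho\theta'),$$

where $\mathsf M_\rho$ is the matrix of the bilinear form $(\theta,\theta')\mapsto\langle g_\theta,O_\rho g_{\theta'}\rangle$.

We have $0\preceq\mathsf M_\rho\preceq\mathsf M_1$, and $\|\mathsf M_1\|\le C\alpha^2h^{2s+1}$ by the decay of $\zeta$. By (4.2) and $1-\rho^2\le2(1-\rho)$, every sign vector satisfies

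$$\theta^\top\mathsf M_\rho\theta=\langle O_{\sqrt\rho}g_\theta,O_{\sqrt\rho}g_\theta\rangle\le\|\gamma_\theta*\phi_{1-\rho}\|_\infty^2\le C\alpha^2h^{2s}e^{-c_2(1-\rho^2)/h^2}.$$

The same bound holds for $|\theta^\top\mathsf M_\rho\theta'|$, by the Cauchy–Schwarz inequality. It also holds for $\operatorname{tr}\mathsf M_\rho$, by averaging over $\theta$. We claim that

$$E_{\theta,\theta'}\exp(n\theta^\top\mathsf M_\rho\theta')\le\exp\big(C\alpha^2\lambda_n(h)e^{-c_2(1-\rho^2)/h^2}\big).\tag{4.4}$$

If $nh^{2s+1}\ge1$, then $\lambda_n(h)=nh^{2s}$ and (4.4) is immediate. Otherwise $n\|\mathsf M_\rho\|\le1/2$. Using $\cosh x\le e^{x^2/2}$, replace first $\theta$ and then $\theta'$ by a standard normal vector. This bounds the left side of (4.4) by

$$\det(I-n^2\mathsf M_\rho^2)^{-1/2}\le\exp(n^2\|\mathsf M_\rho\|\operatorname{tr}\mathsf M_\rho),$$

and (4.4) follows again.

Choose $c_1^2\le c_2/2$. Expand the exponential in (4.4), and use (4.1), $\lambda_n(h)\le\lambda_*$ and $j!\ge(j/e)^j$. We obtain

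$$\mathcal D\le\sum_{j\ge1}(C\alpha^2z_j)^j,\qquad z_j=\frac{\lambda_*}j\Big(1+\frac{4ju_*}p\Big)^{-p/(2j)}.\tag{4.5}$$

Equation (1.4) is exactly what keeps the $z_j$ bounded. If $u_*\le1$, then $z_j\le\lambda_*\le e$. If $u_*>1$, put $y=p/j$ and consider three ranges.

- If $y\ge4u_*$, then $(1+4u_*/y)^{y/2}\ge4^{u_*}$. Since $\lambda_*\le e^{u_*}$, we get $z_j\le(e/4)^{u_*}$.
- If $4<y<4u_*$, then $(1+4u_*/y)^{y/2}\ge(4u_*/y)2^{y/2-1}$. Since $\lambda_*/j\le y\log(e+u_*)$, we get $z_j\le Cy^22^{-y/2}$.
- If $y\le4$, then $(1+4u_*/y)^{y/2}\ge\frac y2\log(1+u_*)$. The same bound on $\lambda_*/j$ gives $z_j\le4$.

Hence $\mathcal D\le1/4$ for a small fixed $\alpha$. If $p\to\infty$ and $u_*\to\infty$, the first two ranges show that $z_j\to0$ for each fixed $j$. By dominated convergence,

$$\mathcal D\to0\quad\text{whenever }p\to\infty\text{ and }u_*\to\infty.\tag{4.6}$$

*Conclusion.* Give $\beta$ the prior $N(0,R^2I)$. The data are equivalent to

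$$\big(\mathbf X,\ \mathsf P\boldsymbol\varepsilon,\ \beta+(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\boldsymbol\varepsilon\big).$$

Fix $n$ and let $R\to\infty$. Under either hypothesis, the total variation distance between the law of this triple and that of $(\mathbf X,\mathsf P\boldsymbol\varepsilon,\beta)$ tends to zero. For large $R$, the two mixture laws of the data are therefore within $\sqrt{\mathcal D}/2+1/n$ in total variation. Le Cam's testing bound and (4.3) give (a) with $h_*^{2\sigma}$ in place of $r(n,p)$.

For the term $n^{-1/2}$, fix one small $h$ and one $\theta$. By (4.3), the smooth map $y\mapsto T(\phi(1+yg_\theta))$ has a nonzero derivative at some $y_0\in(0,1)$. Take $\beta=0$ and test $y_0$ against $y_0+cn^{-1/2}$. The chi-square divergence is $O(c^2)$, and (a) follows.

The first claim in (b) follows from (a) and Lemma 3.4. For the second, pass to a subsequence with $p\ge cp_n^*$. By Lemma 3.4, $h_*\ge c'h_0$ along it. Then $e^{u_*}\ge\lambda_*\to\infty$, so (4.6) applies.

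Suppose that $\int\Omega>0$; the other case is symmetric. By (4.3), $T(f_\theta)\ge T(\phi)+2a/\sqrt n$ for some $a>0$ and all $\theta$. Consider the event

$$\{\widetilde T\le T(\phi)+a/\sqrt n\}.$$

A uniform centered normal limit would give it probability at least $1/2+c''-o(1)$ under $\phi$, with $c''>0$, and at most $1/2+o(1)$ under every $f_\theta$. This contradicts (4.6). $\square$

## 5. Three examples

In examples (i) and (ii) of (1.2) we have $k=0$ and $\psi_f=\Phi'(f)$, with $\Phi(y)=y\varphi(y)$ in (i). For large $M$, assumption (Φ.ii) holds unless $\Phi$ is linear on $[0,\infty)$. For $1/4<s<1$, solving (1.4) shows that, up to logarithmic factors, the rate is

$$n^{-1/2}+\min\Big\{\Big(\frac pn\Big)^s,\ \ \frac pn+\Big(\frac{\sqrt p}n\Big)^{4s/(4s+1)}\Big\}.$$

For the Wilcoxon functional $\int f^2$, the uniform limit $N(0,4\operatorname{Var}f(\varepsilon))$ is attainable exactly when $p=o(\sqrt n/\log n)$ if $1/2\le s<1$. If $s=2$, it is attainable exactly when $p=o(n^{3/4}\log n)$.

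In example (iii), $\Phi_{kk}=2$, and for $s>2k+1/4$ the limiting variance is $4\operatorname{Var}f^{(2k)}(\varepsilon)$.

In all three examples, for $s\ge1$ and $p\asymp n^a$ with $0<a\le1$ and $p\le c_0n$,

$$r(n,p)\asymp n^{-1/2}+n^{-4(s-k)/(4s+1)}+\Big(\frac p{n\log n}\Big)^{s-k}.$$

The first two terms are the classical rate, and the third is the price of the unknown coefficients. When $p$ is a small fixed fraction of $n$, the rate is $(\log n)^{-(s-k)}$ for every admissible $s$.

**Remark 5.1.** The lower bound concerns normal covariates, and some other covariate laws may allow faster rates. The search in Case 2 is exhaustive, and we make no claim that it can be done in polynomial time. Entropy and Fisher information have integrands that are singular at zero, so (Φ.i) excludes them.
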